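\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,algorithm}
\numberwithin{algorithm}{section}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Nearly sharp step counts for the Newton--Noda iteration for
saturable nonlinear Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton--Noda iteration (NNI) computes the positive ground state of a
discrete saturable nonlinear Schr\"odinger equation with matrix $A$, coupling
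constant $\Gamma>0$ and saturation vector $\ba>0$. Its step sizes
$\theta_k\in(0,1]$ are chosen so that the eigenvalue estimates increase. We ask
how many steps it can need. For symmetric irreducible nonsingular $M$-matrices
$A$ of order $n\ge3$, the answer is
$\kappa=(1+\|\ba\|^2)/\min(\ba)^2$, up to a logarithmic factor. With a
safeguarded halving procedure, NNI reduces the residual by a factor
$\varepsilon$ in $O(\kappa\log(\kappa/(\varepsilon\min(\bu_0))))$ steps from any
positive unit vector $\bu_0$, uniformly in $A$ and $\Gamma$. Conversely, for
every $\ba$ and $\Gamma$ there are $A$ and $\bu_0$ for which any step sizes that
keep the estimates nondecreasing need at least a constant times $\kappa$ steps
to halve the residual. For the discrete Laplacian, a suitable $\ba$ with entries
in $[1,3]$ and large $\Gamma$, the original halving procedure, started from the
constant vector, stalls for a number of steps proportional to $n$. The damping
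cannot simply be dropped: NNI with full steps has an orbit of period four on a
$3\times3$ problem.
\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}

\section{Introduction}
Standing waves of the defocusing saturable nonlinear Schr\"odinger equation
satisfy
\[
-\triangle u+\Gamma\Bigl(1-\frac1{a(x)+u^2}\Bigr)u=\lambda u,\qquad \int u^2=1,
\]
with $\Gamma>0$ and $a(x)>0$. Following Liu \cite{L20}, we study the
finite-difference form of this equation, the nonlinear algebraic eigenvalue
problem (NAEP)
\begin{equation}\label{naep}
\cA(\bu)\bu=\lambda\bu,\quad \|\bu\|=1,\qquad
\cA(\bu)=A+\mathrm{diag}\bigl(f_i(u_i^2)\bigr),\quad
f_i(t)=\Gamma\Bigl(1-\frac1{a_i+t}\Bigr).
\end{equation}
We call $A\in\mathbb R^{n\times n}$, $n\ge2$, \emph{admissible} if it is a
symmetric irreducible nonsingular $M$-matrix. The negative discrete Dirichlet
Laplacian plus any nonnegative potential is an example. For admissible $A$,
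NAEP has a unique positive solution $(\bu_*,\lambda_*)$, the ground state.

To compute it, Liu \cite{L20} proposed the Newton--Noda iteration (NNI). It
takes a Newton step with Noda's shift
$\lambda_k=\min(\cA(\bu_k)\bu_k/\bu_k)$ \cite{N71}, which keeps the iterates
positive, and damps the step by a factor $\theta_k$ so that $\lambda_k$
increases. In practice $\theta_k$ is found by halving, as in the earlier method
for nonnegative tensors \cite{LGL17}. Liu proved global and locally quadratic
convergence for a suitable choice of $\theta_k$. The constants in that proof
come from compactness, so it gives no count of the steps. The table in
\cite{L20} reports $6$ steps when all $a_i\ge1$ and up to $23$ when small $a_i$
occur, and no halving was ever needed. The count was also seen to grow with
$\Gamma$. This raises the question studied here: \emph{how many steps can NNI
need, which of the data $A$, $\Gamma$, $\ba$ decide this, and is the damping
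needed at all?}

We show that for admissible $A$ the worst case is governed by $\ba$ alone,
through
\begin{equation}\label{kappa}
\kappa=\frac{1+\|\ba\|^2}{\min(\ba)^2}\ \ge\ n .
\end{equation}
Let $\br_k=\cA(\bu_k)\bu_k-\lambda_k\bu_k$, and let $c,C>0$ denote absolute
constants.
\begin{enumerate}
\item[(i)] With a safeguarded halving procedure, $\|\br_k\|$ and
$\lambda_*-\lambda_k$ are at most $\varepsilon\|\br_0\|$ for
$k\ge C\kappa\log(\kappa/(\varepsilon\min(\bu_0)))$ (Theorem~\ref{upper}). The
bound does not involve $\Gamma$, $\|A\|$, a spectral gap or the entries of
$\bu_*$.
\item[(ii)] For \emph{every} $n\ge3$, $\ba>0$ and $\Gamma>0$ there are an
admissible $A$ and a start with $\min(\bu_0)\ge1/(10\sqrt\kappa)$ such that
$\|\br_k\|>\|\br_0\|/2$ for $k\le c\kappa$. This holds for \emph{all} step
sizes in $(0,1]$ that keep $\lambda_k$ nondecreasing (Theorem~\ref{lower}).
\item[(iii)] On Liu's test problem, with a suitable $\ba\in[1,3]^n$ and large
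$\Gamma$, the original halving procedure stalls for $cn$ steps
(Theorem~\ref{laplace}).
\item[(iv)] With $\theta_k\equiv1$, NNI need not converge
(Theorem~\ref{cycle}).
\end{enumerate}

NNI has been carried over to other nonlinearities by Du and Liu \cite{DL22} and
by Huang and Yang \cite{HY21}. The closest complexity result that we know is
also in \cite{HY21}. It concerns a Newton--bisection method for the
Gross--Pitaevskii equation, built on \cite{CKMS02}, and the bound involves the
largest eigenvalue of the matrix and negative powers of the smallest entries of
positive solutions. Huang and Yang \cite{HY23} showed, for cubic
nonlinearities, that the Newton--Noda direction is a descent direction for the
energy, with a step size bound that depends on the matrix. We use this
observation in Lemma~\ref{descent}. Global convergence to the
Gross--Pitaevskii ground state is also known for Sobolev gradient methods
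\cite{HP20}, the damped $J$-method \cite{AHP21} and a splitting method
\cite{LZZ26}. We know of no earlier global bound, upper or lower, on the number
of NNI steps for (\ref{naep}). One of the two mechanisms behind (ii) is a
relative of the Maratos effect \cite{M78}, in which the curvature of a
constraint makes a good Newton step fail an acceptance test.

Section~2 recalls NNI and introduces the safeguarded halving procedure.
Section~3 collects the estimates on which the upper bound rests. Section~4
proves the upper and lower bounds, Section~5 gives the examples (iii) and (iv),
and Section~6 concludes.

Vectors are set in bold type, $u_i$ and $u_{k,i}$ are the entries of $\bu$ and
$\bu_k$, $\be=[1,\dots,1]^T$, and $\|\cdot\|$ is the $2$-norm. Products,
quotients, powers and inequalities of vectors are entrywise, as are the minimum
$\bu\wedge\bv$ and the maximum $\bu\vee\bv$. A $Z$-matrix has nonpositive
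off-diagonal entries. If it maps some positive vector to a positive vector, then
it is a nonsingular $M$-matrix and its inverse is nonnegative
\cite[Chapter~6]{BP94}. We put
\[
\alpha=\min(\ba),\qquad \beta=\Gamma/\alpha^2,
\]
so that the decreasing function $f_i'(t)=\Gamma/(a_i+t)^2$ is at most $\beta$
for $t\ge0$.

\section{The iteration and its step sizes}
In this section $A$ is any symmetric $Z$-matrix unless stated otherwise. The
reducible case will be needed for the lower bounds. For a unit vector $\bu>0$
define
\begin{gather*}
s_i=u_i^2,\qquad \ell_i(\bu)=\frac{(\cA(\bu)\bu)_i}{u_i},\qquad
\lambda=\lambda(\bu)=\min_i\ell_i(\bu),\\
\rho_i=\ell_i(\bu)-\lambda\ge0,\qquad r_i=\rho_iu_i,\qquad
d_i=2s_if_i'(s_i)>0 .
\end{gather*}
With $J=\cA(\bu)-\lambda I+\mathrm{diag}(\bd)$, the Newton equations for
(\ref{naep}) at $(\bu,\lambda)$ are
\begin{equation}\label{newton}
J\Delta-\delta\bu=-\br,\qquad \bu^T\Delta=0 .
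\end{equation}
A subscript $k$ on any of these quantities means that it is formed at $\bu_k$.

\begin{algorithm}
\begin{enumerate}
\item Choose $\bu_0>0$ with $\|\bu_0\|=1$.
\item {\bf for} $k=0,1,2,\dots$
\item \quad Set $\lambda_k=\lambda(\bu_k)$ and solve (\ref{newton}) for
$(\Delta_k,\delta_k)$.
\item \quad Select $\theta_k\in(0,1]$.
\item \quad Set $\bw_{k+1}=\bu_k+\theta_k\Delta_k$ and
$\bu_{k+1}=\bw_{k+1}/\|\bw_{k+1}\|$.
\end{enumerate}
\caption{Newton--Noda iteration \cite{L20}}\label{alg}
\end{algorithm}

The \emph{original halving procedure} takes the first
$\theta_k\in\{1,\frac12,\frac14,\dots\}$ for which $\lambda_{k+1}>\lambda_k$.

\subsection{The relative correction}
We recall from \cite{L20} why the iterates are positive. Since
$J\bu=(\brho+\bd)\bu>0$, we have $J^{-1}\ge0$. Hence (\ref{newton}) has a unique
solution, and
\[
\delta=\frac{\bu^TJ^{-1}\br}{\bu^TJ^{-1}\bu}\ge0,\qquad
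\bu+\Delta=J^{-1}(\delta\bu+\bd\bu)>0 .
\]
Thus the relative correction $\by=\Delta/\bu$ satisfies $\by>-\be$. For
$\theta\in[0,1]$ we write
\[
\bz=\be+\theta\by,\qquad N=\|\bu\bz\|=\sqrt{1+\theta^2\|\Delta\|^2},\qquad
\bu(\theta)=\bu\bz/N .
\]

\begin{remark}\label{inv}
{\rm All these quantities are continuous in $(A,\ba,\Gamma,\bu,\theta)$.
Replacing $(A,\Gamma)$ by $(tA+t'I,t\Gamma)$ with $t>0$ does not change
$\bu(\theta)$. It multiplies $\br$, $\delta$ and
$\lambda(\bu(\theta))-\lambda(\bu)$ by $t$.}
\end{remark}

We use the classical ground state substitution. Put
\[
\av{\bx}=\sum_is_ix_i,\qquad
(\cL\bx)_i=\sum_{j\ne i}|A_{ij}|\frac{u_j}{u_i}(x_i-x_j).
\]
Then $(\cA(\bu)-\lambda I)(\bu\bx)=\bu\,(\cL\bx+\brho\bx)$, and the symmetry of
$A$ gives
\begin{equation}\label{dir}
\av{\bx'\cL\bx}=\sum_{i<j}|A_{ij}|u_iu_j(x'_i-x'_j)(x_i-x_j).
\end{equation}
The Newton equations become
\begin{equation}\label{rel}
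\cL\by+(\brho+\bd)\by=\delta\be-\brho,\qquad \av{\by}=0 .
\end{equation}
The next lemma is standard.

\begin{lemma}\label{ground}
Let $A$ be admissible. The energy
\[
E(\bv)=\bv^TA\bv+\sum_i\int_0^{v_i^2}f_i(t)\,dt
\]
attains its minimum $E_*$ on the unit sphere at a vector $\bu_*>0$, which is the
only nonnegative solution of {\rm(\ref{naep})}. Every unit vector $\bu>0$
satisfies $\lambda(\bu)\le\lambda_*\le\max_i\ell_i(\bu)$.
\end{lemma}

\begin{proof}
Since $E(|\bv|)\le E(\bv)$, there is a nonnegative minimizer $\bu_*$, and it
solves (\ref{naep}). By irreducibility, every nonnegative solution is positive.
Let $\bu\ne\bu_*$ and let $i$ minimize $u_i/u_{*,i}$. Then $u_i<u_{*,i}$ and
$(A\bu)_i/u_i\le(A\bu_*)_i/u_{*,i}$, so $\ell_i(\bu)<\lambda_*$. In the same
way $\ell_i(\bu)>\lambda_*$ at a maximizing index. In particular $\bu$ is not a
solution.
\end{proof}

\begin{lemma}\label{step}
For $\theta\in[0,1]$,
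\begin{equation}\label{ident}
z_i\bigl(\ell_i(\bu(\theta))-\lambda\bigr)=(1-\theta)\rho_i+\theta\delta+P_i-R_i,
\end{equation}
where $0\le R_i\le z_i\beta\theta^2\|\Delta\|^2$ and
\begin{equation}\label{P}
P_i=\frac{d_i}2\,\theta^2y_i^2\,\frac{a_i(z_i+2)-s_iz_i}{a_i+s_iz_i^2},\qquad
-\frac{\beta\theta^2\|\Delta\|^2}{z_i}\le P_i\le(z_i+2)\beta\theta^2\|\Delta\|^2 .
\end{equation}
If $\lambda(\bu(\theta))\ge\lambda$, then the residual $\br(\theta)$ of
$\bu(\theta)$ satisfies
\begin{equation}\label{res}
0\le r_i(\theta)\le(1-\theta)r_i+u_i(\theta\delta+P_i).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{rel}),
$\cL\bz+\brho\bz=(1-\theta)\brho+\theta\delta\be-\bd(\bz-\be)$. Hence
(\ref{ident}) holds with
\[
P_i=z_i[f_i(s_iz_i^2)-f_i(s_i)]-d_i(z_i-1),\qquad
R_i=z_i[f_i(s_iz_i^2)-f_i(s_iz_i^2/N^2)].
\]
Since $s_iz_i^2/N^2\le1$, we get $0\le R_i\le z_i\beta(N^2-1)$. The formula for
$P_i$ follows from
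\[
f_i(s_iz_i^2)-f_i(s_i)=\frac{d_i}2(z_i^2-1)\frac{a_i+s_i}{a_i+s_iz_i^2}.
\]
The last factor of $P_i$ lies between $-1/z_i$ and $z_i+2$, and
$d_iy_i^2/2\le\beta\Delta_i^2$. Finally,
$r_i(\theta)=(u_iz_i/N)\bigl(\ell_i(\bu(\theta))-\lambda(\bu(\theta))\bigr)$
and $N\ge1$, which gives (\ref{res}).
\end{proof}

Two terms in (\ref{ident}) work against the predicted gain $\theta\delta$. One
is the normalization loss $R_i$. The other is $P_i$, which is negative at
saturated entries. Each will lead to a lower bound in Section~4.

\subsection{A safeguarded choice of $\theta_k$}
The \emph{safeguarded halving procedure} takes the first
$\theta\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{rule}
\theta\|\by\|_\infty\le\tfrac12\qquad\text{and}\qquad
\lambda(\bu(\theta))\ge\lambda+\tfrac13\theta\delta .
\end{equation}
It requires no further linear solves and no unknown constants. Let
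$\bp=\by\vee\mathbf 0$. Since $\av{\by}=0$ and $\by>-\be$,
\begin{equation}\label{mean}
\av{|\by|}=2\av{\bp},\qquad \av{\bp}\le1,\qquad
\|\Delta\|^2=\av{\by^2}\le\av{\bp}+\av{\bp^2}.
\end{equation}
The following lemma compares $\Delta$ with $\delta$ without any reference to
$A$. This is where $\kappa$ enters.

\begin{lemma}\label{key}
Let $W=2\kappa+\sum_i(a_i/\alpha)^2p_i$. Then
\[
\beta\av{\bp}\le\kappa\delta,\qquad \beta\|\Delta\|^2\le W\delta,\qquad
\|\by\|_\infty\le W .
\]
\end{lemma}

\begin{proof}
Let $m\in\{1,2\}$. Multiply the $i$th equation of (\ref{rel}) by $s_ip_i^m$ and
sum over $i$. We have $\av{\bp^m\cL\by}\ge0$ by (\ref{dir}), and $\brho\ge0$.
Hence $\av{\bd\bp^{m+1}}\le\delta\av{\bp^m}$. With $\chi_i=s_i/d_i$, the
Cauchy--Schwarz inequality gives
\[
\av{\bp}^2\le\av{\bd\bp^2}\sum_i\chi_i,\qquad
\av{\bp^2}^2\le\av{\bd\bp^3}\sum_i\chi_ip_i .
\]
Therefore $\av{\bp}\le\delta\sum_i\chi_i$ and
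$\av{\bp^2}\le\delta\sum_i\chi_ip_i$. Now
\[
\beta\chi_i=\frac{(a_i+s_i)^2}{2\alpha^2}\le\frac{a_i^2+s_i}{\alpha^2}.
\]
Summing proves the first claim. Together with (\ref{mean}) and
$\alpha^{-2}\le\kappa$, the same bound proves the second. The third follows
from $|y_i|\le1+p_i$.
\end{proof}

\begin{theorem}\label{size}
The safeguarded halving procedure stops with $\theta\ge1/(10W)$. It accepts
$\theta=1$ if $\|\by\|_\infty\le1/(10\kappa)$.
\end{theorem}

\begin{proof}
Suppose that $\theta\|\by\|_\infty\le\frac12$ and
$5\beta\theta\|\Delta\|^2\le\delta$. Then $\frac12\le z_i\le\frac32$, so
$z_i+1/z_i\le\frac52$. By Lemma~\ref{step} the right side of (\ref{ident}) is at
least $\theta\delta/2$, and (\ref{rule}) follows. By Lemma~\ref{key}, both
suppositions hold for every $\theta\le1/(5W)$. If
$\|\by\|_\infty\le1/(10\kappa)$, they hold for $\theta=1$, because
$\beta\|\Delta\|^2\le2\beta\av{\bp}\|\by\|_\infty\le\delta/5$.
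\end{proof}

\section{Properties of the safeguarded iteration}
In this section $A$ is admissible and the step sizes are chosen by
(\ref{rule}). A step makes good progress in $\lambda$ when $\delta$ is
comparable with $\lambda_*-\lambda$. We show that otherwise it makes good
progress in the energy.

Put $\Omega_\nu(\bv)=E(\bv)-\nu\|\bv\|^2$. For $\bv=\bu(\be+\bx)\ge0$, the
ground state substitution gives
\begin{equation}\label{expand}
\Omega_\lambda(\bv)-\Omega_\lambda(\bu)
=\av{\brho(2\bx+\bx^2)}+\av{\bx\cL\bx}+\sum_iB_i,
\end{equation}
where, for some $t_i$ between $s_i$ and $v_i^2$,
\begin{equation}\label{B}
B_i=\int_{s_i}^{v_i^2}\bigl(f_i(t)-f_i(s_i)\bigr)dt
=\tfrac12f_i'(t_i)(v_i^2-s_i)^2\ge0 .
\end{equation}
Applying (\ref{expand}) at $\bu$, and at $\bu_*$ where $\brho=0$, we obtain
\begin{equation}\label{minprop}
\Omega_\lambda(\bv)\ge\Omega_\lambda(\bu)\ \text{ for }\bv\ge\bu,\qquad
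\Omega_{\lambda_*}(\bv)\ge\Omega_{\lambda_*}(\bu_*)\ \text{ for }\bv\ge0 .
\end{equation}
The bilinear form $Q(\bx',\bx)=\av{\bx'\cL\bx}+\av{(\brho+\bd)\bx'\bx}$ is
symmetric and positive definite. By (\ref{rel}),
\[
Q(\bx,\by)=\av{(\delta\be-\brho)\bx},\qquad q:=Q(\by,\by)=-\av{\brho\by}.
\]

\begin{lemma}\label{descent}
If $\theta\in(0,1]$ satisfies {\rm(\ref{rule})}, then
$E(\bu(\theta))\le E(\bu)-\theta q/4$.
\end{lemma}

\begin{proof}
Take $\bx=\theta\by$ in (\ref{expand}), so that $|x_i|\le\frac12$. If $x_i\ge0$,
then (\ref{B}) gives
$B_i\le\frac14s_id_ix_i^2(2+x_i)^2\le\frac74s_id_ix_i^2$. If $x_i<0$, we use
$f_i(s_i)-f_i(t)\le\frac{d_i}2(s_i/t-1)$ for $0<t\le s_i$ and get
\[
B_i\le s_id_i\bigl(\tfrac12x_i^2+x_i-\log(1+x_i)\bigr)\le\tfrac32s_id_ix_i^2 .
\]
Hence $\bw=\bu\bz$ satisfies
\[
\Omega_\lambda(\bw)-\Omega_\lambda(\bu)\le-2\theta q+\tfrac74\theta^2q
\le-\theta q/4 .
\]
Let $\lambda'=\lambda(\bu(\theta))$. Since $\bw\ge\bu(\theta)$, (\ref{minprop})
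gives $\Omega_{\lambda'}(\bw)\ge\Omega_{\lambda'}(\bu(\theta))$. Since
$\lambda'\ge\lambda$ and $\|\bw\|\ge1$, also
$\Omega_\lambda(\bw)\ge\Omega_\lambda(\bu(\theta))$.
\end{proof}

\begin{lemma}\label{dich}
Let $\gamma=\lambda_*-\lambda$ and
$\psi(\gamma)=\frac\gamma2\min\{1,\frac\gamma{2\beta}\}$. If
$\delta\le\gamma/4$, then
\[
8q\ge E(\bu)-E_*+\psi(\gamma).
\]
\end{lemma}

\begin{proof}
Put $\nu=(\lambda+\lambda_*)/2$, $\tau=\min\{1,\gamma/(2\beta)\}$ and
$\bv=\sqrt{1-\tau}\,\bu_*$. Because $A$ is a $Z$-matrix and the other terms of
$\Omega_\nu$ are separable, we have the usual lattice inequality
\begin{equation}\label{lattice}
\Omega_\nu(\bu)-\Omega_\nu(\bu\wedge\bv)\ge
\Omega_\nu(\bu\vee\bv)-\Omega_\nu(\bv).
\end{equation}

We first bound the left side from above. Write
$\bu\wedge\bv=\bu(\be-\bx)$ with $0\le\bx\le\be$, so that
$2\bx-\bx^2\ge\bx$. For this vector, (\ref{B}) gives
$B_i\ge\frac14s_id_ix_i^2$. Since $\nu-\lambda\ge2\delta$, (\ref{expand}) shows
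that the left side of (\ref{lattice}) is at most
\[
2\av{\brho\bx}-\av{\brho\bx^2}-\av{\bx\cL\bx}-\tfrac14\av{\bd\bx^2}
-2\delta\av{\bx}\le-2Q(\bx,\by)-\tfrac14Q(\bx,\bx)\le4q .
\]

For the right side, $\Omega_\nu=\frac12(\Omega_\lambda+\Omega_{\lambda_*})$ and
(\ref{minprop}) give
\[
\Omega_\nu(\bu\vee\bv)\ge\tfrac12\Omega_\lambda(\bu)
+\tfrac12\Omega_{\lambda_*}(\bu_*)
=\tfrac12\bigl(E(\bu)-E_*\bigr)+\Omega_\nu(\bu_*).
\]
Finally, $\bv/\bu_*$ is constant, so (\ref{expand}) and (\ref{B}) at $\bu_*$
yield
\[
\Omega_\nu(\bu_*)-\Omega_\nu(\bv)\ge\tfrac12\gamma\tau-\tfrac12\beta\tau^2
\ge\tfrac14\gamma\tau=\tfrac12\psi(\gamma).
\]
Inserting the three estimates in (\ref{lattice}) proves the lemma.
\end{proof}

In both cases the progress is proportional to $\theta$. It is therefore natural
to measure time by $T_k=\sum_{j<k}\theta_j$. A single step can be very short,
but only if some entry of the iterate is growing quickly, and the total growth
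of an entry is limited.

\begin{lemma}\label{count}
Let $\mu=\min(\bu_0)$. For all $k\ge0$,
\begin{enumerate}
\item[{\rm(i)}] $k\le60\kappa T_k+15\kappa\log(1/\mu)$;
\item[{\rm(ii)}]
$\|\br_{k+1}\|\le(1-\theta_k)\|\br_k\|+12\kappa(\lambda_{k+1}-\lambda_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{rule}) and (\ref{mean}), every step has
$\theta\|\Delta\|^2\le\frac12\av{|\by|}=\av{\bp}\le1$.

(i). It follows that $\log N\le\theta/2$. From $|\theta y_i|\le\frac12$ and
$y_i>-1$ we also get $\log z_i\ge\frac23\theta p_i-2\theta$. Since
$u_{k,i}\le1$,
\[
\log\frac1\mu\ge\log\frac{u_{k,i}}{u_{0,i}}
\ge\frac23\sum_{j<k}\theta_jp_{j,i}-\frac52T_k .
\]
By Theorem~\ref{size} and $\sum_i(a_i/\alpha)^2\le\kappa$,
\[
k\le10\sum_{j<k}\theta_jW_j
\le20\kappa T_k+10\kappa\Bigl(\frac32\log\frac1\mu+\frac{15}4T_k\Bigr).
\]

(ii). By (\ref{P}) and Lemma~\ref{key},
$P_i\le\frac72\beta\theta\av{\bp}\le\frac72\kappa\theta\delta$. As
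$\kappa\ge2$, (\ref{res}) gives
$0\le\br_{k+1}\le(1-\theta_k)\br_k+4\kappa\theta_k\delta_k\bu_k$. Now use
$\theta_k\delta_k\le3(\lambda_{k+1}-\lambda_k)$.
\end{proof}

\section{Complexity analysis}
We now prove that about $\kappa$ steps suffice, and that no step sizes that keep
$\lambda_k$ nondecreasing can do with fewer.

\subsection{The upper bound}

\begin{theorem}\label{upper}
Let $A$ be admissible, $\ba>0$, $\Gamma>0$ and $0<\varepsilon<1$. Let $\bu_0>0$
be a unit vector and $\mu=\min(\bu_0)$. Then NNI with the safeguarded halving
procedure satisfies
\[
\|\br_k\|\le\varepsilon\|\br_0\|,\quad
0\le\lambda_*-\lambda_k\le\varepsilon\|\br_0\|
\qquad\text{for all }\ k\ge5000\,\kappa\log\frac{72\kappa^2}{\varepsilon\mu}.
\]
\end{theorem}

\begin{proof}
We may assume $\br_0\ne0$. Put $\gamma_k=\lambda_*-\lambda_k\ge0$ and
\[
\omega=\frac{\|\br_0\|}\mu,\qquad \eta=\frac{\varepsilon\|\br_0\|}{24\kappa},
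\qquad \Lambda=\log\frac{3\kappa\omega}\eta
=\log\frac{72\kappa^2}{\varepsilon\mu}\ge1 .
\]
Then $\|\brho_0\|\le\omega$, and $\gamma_0\le\omega$ by Lemma~\ref{ground}. Let
$g_i=u_{0,i}^2-u_{*,i}^2$. By (\ref{expand}) and (\ref{B}) at $\bu_0$,
\[
E(\bu_0)-E_*\le\sum_i\bigl(\rho_{0,i}g_i-\tfrac12f_i'(1)g_i^2\bigr)
\le\min\{\omega,\ \kappa\omega^2/\beta\},
\]
where we used $1/(2f_i'(1))\le(1+a_i^2)/\Gamma\le\kappa/\beta$. Consequently
\begin{equation}\label{ratio}
1+\frac{E(\bu_0)-E_*}{\psi(\eta)}\le1+\frac{4\kappa\omega^2}{\eta^2}
\le\exp(2\Lambda).
\end{equation}

Suppose that $\gamma_l\ge\eta$, and divide the steps $j<l$ into two classes.

If $\delta_j>\gamma_j/4$, then $\gamma_{j+1}\le(1-\theta_j/12)\gamma_j$ by
(\ref{rule}). Since $\gamma_j$ never increases, the step sizes in this class sum
to at most $12\log(\omega/\eta)\le12\Lambda$.

If $\delta_j\le\gamma_j/4$, consider $\Phi_j=E(\bu_j)-E_*+\psi(\eta)$. Since
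$\psi(\gamma_j)\ge\psi(\eta)$, Lemmas \ref{descent} and \ref{dich} give
$\Phi_{j+1}\le(1-\theta_j/32)\Phi_j$. The sequence $\Phi_j$ never increases and
is at least $\psi(\eta)$. By (\ref{ratio}), the step sizes in this class sum to
at most $64\Lambda$.

Thus $\gamma_l\ge\eta$ implies $T_l\le76\Lambda$. Now let
$k\ge5000\kappa\Lambda$. Lemma~\ref{count}(i) gives $T_k\ge78\Lambda$, so
$\gamma_k<\eta$. The first index $j$ with $\gamma_j<\eta$ has
$T_j\le76\Lambda+1\le T_k-\Lambda$. Applying Lemma~\ref{count}(ii) from $0$ to
$j$ gives $\|\br_j\|\le\|\br_0\|+12\kappa\gamma_0\le13\kappa\omega$. Applying it
from $j$ to $k$ gives
\[
\|\br_k\|\le13\kappa\omega\exp(-\Lambda)+12\kappa\eta\le24\kappa\eta
=\varepsilon\|\br_0\|.
\]
\end{proof}

\begin{remark}
{\rm Theorem~\ref{upper} and Lemma~\ref{ground} imply $\bu_k\to\bu_*$, hence
$\by_k\to0$. By Theorem~\ref{size}, $\theta_k=1$ for large $k$. The safeguards
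therefore keep the local quadratic convergence proved in \cite{L20}.}
\end{remark}

\subsection{The lower bound}
A \emph{monotone run} of length $k$ is a sequence $\bu_0,\dots,\bu_k$ produced
by Algorithm~\ref{alg} with arbitrary $\theta_j\in[0,1]$ such that
$\lambda_0\le\dots\le\lambda_k$. Both halving procedures produce monotone runs.
So does the theoretical step size rule of \cite{L20}, and so does maximizing
$\lambda_{k+1}$ over $\theta_k$.

Fix $\ba$ and $\Gamma$. For a symmetric $Z$-matrix $A$ and a unit vector
$\bu_0>0$, we call $(A,\bu_0)$ \emph{$M$-slow} if every monotone run of length
$k\le M$ has $\|\br_k\|>\|\br_0\|/2$. The first lemma allows us to work with
reducible matrices.

\begin{lemma}\label{open}
The $M$-slow pairs form a relatively open set.
\end{lemma}

\begin{proof}
Fix $k$. By Remark~\ref{inv}, the conditions
$\lambda_0\le\dots\le\lambda_k$ and $\|\br_k\|\le\|\br_0\|/2$ define a closed
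set of points $(A,\bu_0,\theta_0,\dots,\theta_{k-1})$. Its projection along the
compact cube $[0,1]^k$ is closed. Take the union over $k\le M$.
\end{proof}

In the next three lemmas $\Gamma=1$, and $\sigma_i=u_{0,i}^2$. We will use the
identity $s_{k,i}=\sigma_i\prod_{j<k}(1+\theta_jy_{j,i})^2N_j^{-2}$ in the
following way. Suppose that some index $l$ has $s_{k,l}\ge\sigma_l$ and
$y_{j,l}\le Y$ for all $j<k$. Then, since $\by_j>-\be$,
\begin{equation}\label{budget}
\sum_{j<k}\log N_j^2\le2YT_k,\qquad
s_{k,i}\ge\sigma_i\bigl(1-2(1+Y)T_k\bigr)\quad\text{for all }i .
\end{equation}

\begin{lemma}\label{trap}
Let $S$ be a nonempty set of indices such that, for $i\in S$,
$\ell_i(\bu_0)=\lambda_0$ and $A_{ij}=0$ for all $j\ne i$. Put
$m=\sum_{i\notin S}\sigma_i$ and $X=\sum_{i\in S}(a_i+\sigma_i)^2$. Then every
unit vector $\bu>0$ with $\lambda=\lambda(\bu)\ge\lambda_0$ satisfies
\[
\sigma_i\le s_i\le\sigma_i+m\ \ (i\in S),\qquad \lambda-\lambda_0\le\frac mX,
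\qquad \delta\le\frac{3m}X\Bigl(1+\frac m\alpha\Bigr).
\]
\end{lemma}

\begin{proof}
For $i\in S$ let $t_i=s_i-\sigma_i$. Then
\[
\rho_i+(\lambda-\lambda_0)=f_i(s_i)-f_i(\sigma_i)
=\frac{t_i}{(a_i+s_i)(a_i+\sigma_i)} .
\]
Hence $t_i\ge0$ and $(\lambda-\lambda_0)(a_i+\sigma_i)^2\le t_i$. Since
$\sum_{i\in S}t_i+\sum_{i\notin S}s_i=m$, the first two claims follow.

For $i\in S$, (\ref{rel}) reads $y_i=(\delta-\rho_i)/(\rho_i+d_i)$. Also
$\sum_{i\in S}s_iy_i\le\sum_{i\notin S}s_i$, because $\av{\by}=0$ and
$\by>-\be$. Thus
\[
\delta\sum_{i\in S}\frac{s_i}{\rho_i+d_i}
\le\sum_{i\notin S}s_i+\sum_{i\in S}\frac{s_i\rho_i}{d_i}.
\]
On the left, $\rho_i+d_i\le3s_i/(a_i+\sigma_i)^2$. On the right,
$s_i\rho_i/d_i=\rho_i(a_i+s_i)^2/2\le t_i(1+m/\alpha)$. Therefore
$\delta X/3\le m(1+m/\alpha)$.
\end{proof}

In both constructions below, the residual sits at index $2$, and the mass there
has to move elsewhere. Index $1$ starts with $\rho_1=0$. It gains an amount of
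order $\theta/\kappa$ per step and loses an amount of order $\theta^2$, in
suitable units. In the first construction the loss is caused by normalization.

\begin{lemma}\label{mechA}
Let $A$ be diagonal, $\sigma_1\ge\frac14$ and $\sigma_2\le\alpha$. Suppose that
$\rho_{0,i}=0$ for $i\ne2$ and $V:=\rho_{0,2}\ge20\sigma_2/\alpha^2$. Put
$K=\sum_{i\ne2}(a_i+\sigma_i)^2/(a_1+1)^2$. Then $(A,\bu_0)$ is
$(K/2500)$-slow.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{trap} with $S=\{i:i\ne2\}$, so that $m=\sigma_2$ and
$X\ge\alpha^2$. Along a monotone run we have $s_1\ge\sigma_1$, $s_2\le m$,
$\delta\le6m/X$ and $d_2\le2m/\alpha^2$. Moreover,
\[
\rho_2\ge V-\bigl(f_2(m)-f_2(0)\bigr)-(\lambda-\lambda_0)
\ge V-\frac{2m}{\alpha^2}\ge0.9V\ge2\delta+d_2 .
\]
Since $d_1\ge1/(2(a_1+1)^2)$, it follows that
\[
y_2=\frac{\delta-\rho_2}{\rho_2+d_2}\le-\frac12,\qquad
y_1\le\frac\delta{d_1}\le\frac{12m}K=:Y .
\]

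We show by induction that $s_{k,2}\ge m/2$ for $k\le K/2500$. Let $k\ge1$, so
that $Y\le1$, and suppose that the claim holds for $j<k$. Then
$N_j^2\ge1+\theta_j^2m/8$, so $\log N_j^2\ge\theta_j^2m/9$. By the
Cauchy--Schwarz inequality and (\ref{budget}) with $l=1$,
\[
\frac{T_k^2}k\le\sum_{j<k}\theta_j^2\le\frac{216\,T_k}K .
\]
Hence $T_k\le216k/K\le\frac1{10}$, and (\ref{budget}) gives
$s_{k,2}\ge m(1-4T_k)\ge m/2$. Finally,
$\|\br_k\|\ge0.9V\sqrt{m/2}>V\sqrt m/2=\|\br_0\|/2$.
\end{proof}

For small $\alpha$ this falls short of $\kappa$. We then let index $2$ pull down
a saturated entry, for which $P_1<0$.

\begin{lemma}\label{mechB}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$,
$a_1=\alpha\le\frac1{100}$, $\sigma_1=20\alpha$, $\sigma_2=\alpha$ and
$\sigma_n\ge\frac14$. Let $A_{12}=A_{21}=-1/(8\alpha)$ be the only nonzero
off-diagonal entries of $A$. Suppose that $\rho_{0,i}=0$ for $i\ne2$ and
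$\rho_{0,2}=20/\alpha$. Put $K=\sum_{i\ge3}(a_i+\sigma_i)^2/\alpha^2$. Then
$(A,\bu_0)$ is $(c_0K)$-slow.
\end{lemma}

\begin{proof}
Take $c_0\le10^{-6}$ and a monotone run of length $1\le k\le c_0K$. Then
$K\ge10^6$. Lemma~\ref{trap}, with $S=\{3,\dots,n\}$, $m=21\alpha$ and
$X=\alpha^2K$, shows that along the run
\[
\alpha\delta\le\frac{1386}K\le\frac1{224},\qquad
\alpha(\lambda-\lambda_0)\le\frac12,\qquad \sigma_n\le s_n\le2\sigma_n .
\]
In particular $y_n\le\delta/d_n\le2\delta(a_n+s_n)^2\le8\delta X\le111$. We
prove by induction that all iterates of the run satisfy
\begin{equation}\label{box}
10\alpha\le s_1\le20\alpha,\qquad \alpha/2\le s_2\le\alpha,\qquad
\alpha\rho_1\le1/24 .
\end{equation}

First consider one iterate that satisfies (\ref{box}). With
$b_1=u_2/(8\alpha u_1)$ and $b_2=u_1/(8\alpha u_2)$, the first two equations of
(\ref{rel}) are
\[
(b_1+\rho_1+d_1)y_1=\delta-\rho_1+b_1y_2,\qquad
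(b_2+\rho_2+d_2)y_2=\delta-\rho_2+b_2y_1 .
\]
From (\ref{box}) and $\ell_2(\bu)=A_{22}-b_2+f_2(s_2)$ we get
\[
\tfrac1{56}\le\alpha b_1\le\tfrac1{24},\quad
\tfrac1{12}\le\alpha d_1\le\tfrac16,\quad
\alpha b_2\le1,\quad \alpha d_2\le2,\quad \alpha\rho_2\ge18 .
\]
The larger of $y_1,y_2$ satisfies $(\rho_i+d_i)y_i\le\delta$, so both are at
most $1$. Since $\rho_2\ge2\delta+3b_2+d_2$, the second equation then gives
$y_2\le-\frac12$. The right side of the first equation therefore lies between
$-(\rho_1+b_1)$ and $-1/(224\alpha)$. As $\rho_1+b_1\le d_1$ and
$b_1+\rho_1+d_1\le1/(4\alpha)$, we obtain
\[
-\tfrac12\le y_1\le-\tfrac1{56}.
\]
Thus $\frac12\le z_1\le1$. Together with $s_1\ge10\alpha$ this gives
$\alpha(z_1+2)\le\frac12s_1z_1$ and $\alpha+s_1z_1^2\le\frac65s_1z_1$. By
(\ref{P}),
\[
P_1\le-\tfrac5{24}d_1\theta^2y_1^2\le-c_1\theta^2/\alpha,\qquad
c_1=\frac5{288\cdot56^2}.
\]

Now suppose that (\ref{box}) holds for $\bu_0,\dots,\bu_{k-1}$; it does hold for
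$\bu_0$. We sum (\ref{res}) for $i=1$ and use $r_{0,1}=0$. With
$C_1=1386\sqrt{20}$,
\begin{equation}\label{sum}
0\le\sqrt\alpha\,r_{k,1}\le\frac{C_1T_k}K-c_1\sum_{j<k}\theta_j^2
\le\frac{C_1T_k}K-\frac{c_1T_k^2}k .
\end{equation}
Hence $T_k\le C_1c_0/c_1\le1/448$ if $c_0$ is small enough. By (\ref{budget})
with $l=n$ and $Y=111$, we have $s_{k,i}\ge\sigma_i/2$ for $i=1,2$. Also
$s_{k,i}\le\sigma_i$ for $i=1,2$, because $y_{j,i}<0$ and $N_j\ge1$. Finally,
(\ref{sum}) gives $\alpha\rho_{k,1}\le\sqrt\alpha\,r_{k,1}\le1/24$. This
completes the induction. Therefore
$\|\br_k\|\ge18/\sqrt{2\alpha}>10/\sqrt\alpha=\|\br_0\|/2$.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For every
$n\ge3$, $\ba>0$ and $\Gamma>0$ there are an admissible $A$ and a unit vector
$\bu_0$ with $\min(\bu_0)\ge1/(10\sqrt\kappa)$ such that every monotone run of
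length $k\le c\kappa$ has $\|\br_k\|>\|\br_0\|/2$.
\end{theorem}

\begin{proof}
By Remark~\ref{inv} we may take $\Gamma=1$. Order the indices so that
$a_1\le\dots\le a_n$. Then $\sum_{i\ge3}a_i^2\ge\|\ba\|^2/3$. Once $\bu_0$ and
the off-diagonal part of $A$ are fixed, the diagonal of $A$ can be chosen to
give the $\ell_i(\bu_0)$ any prescribed values.

If $\alpha>\frac1{100}$, use Lemma~\ref{mechA} with $\sigma_1=\frac12$,
$\sigma_2=\frac1{100}$ and $\sigma_i=0.49/(n-2)$ for $i\ge3$. Here
$K\ge(\frac14+\frac13\|\ba\|^2)/(101\alpha)^2\ge\kappa/202^2$.

If $\alpha\le\frac1{100}$, use Lemma~\ref{mechB} with $\sigma_i=1/(2n)$ for
$3\le i<n$. The remaining mass is $\sigma_n\ge0.29$, and $K\ge\kappa/16$.

In both cases $\min_i\sigma_i\ge1/(100\kappa)$. By Lemma~\ref{open}, the pair
remains $(c\kappa)$-slow when $A$ is replaced by the irreducible matrix
$A-t\be\be^T$ with small $t>0$. Adding a large multiple of $I$ makes the matrix
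admissible and does not change the runs.
\end{proof}

Theorems \ref{upper} and \ref{lower} answer our question for each individual
$\ba$ with $n\ge3$. Consider all admissible $A$ and all starts with
$\min(\bu_0)\ge1/(10\sqrt\kappa)$. The number of steps that the best monotone
rule needs, in the worst case, to halve the residual lies between $c\kappa$ and
$C\kappa\log\kappa$.

\section{Examples}
This section contains two further examples. Both are established by proof; no
numerical computation is used.

The first concerns the setting of the experiments in \cite{L20}, where $A$ is
the discrete Laplacian, $\bu_0=\be/\sqrt n$, and the original halving procedure
is used.

\begin{theorem}\label{laplace}
There are absolute constants $c>0$ and $n_0$ such that for every $n\ge n_0$
some $\ba\in[1,3]^n$ has the following property. For every admissible $A$ of
order $n$ and all sufficiently large $\Gamma$ (depending on $A$), NNI with the
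original halving procedure and $\bu_0=\be/\sqrt n$ satisfies
\[
\|\br_k\|>\tfrac12\|\br_1\|\ge c\,\Gamma/n\qquad\text{for }1\le k\le cn .
\]
\end{theorem}

\begin{proof}
First let $A=0$, $\Gamma=1$ and $\ba=[1,3,t,\dots,t]^T$ with
$\frac32\le t\le2$. We write $\asymp$ for equality up to absolute constant
factors. At $\bu_0$ we have $\rho_1=0$, $\rho_i\asymp1$ for $i\ge2$, and
$d_i\asymp1/n$. For any diagonal $A$, a full step is given by
\begin{equation}\label{diag}
\delta=\frac{\sum_is_i\rho_i/(\rho_i+d_i)}{\sum_is_i/(\rho_i+d_i)},\qquad
z_i=\frac{\delta+d_i}{\rho_i+d_i},\qquad
u_i(1)^2=\frac{s_iz_i^2}{\sum_js_jz_j^2}.
\end{equation}
Hence $\delta\asymp1$, $z_1\asymp n$ and $z_i\asymp1$ for $i\ge2$. The numbers
$\sigma_i=u_{1,i}^2$ after the full step thus satisfy $\sigma_1=1-O(1/n)$,
$\sigma_i\asymp n^{-2}$ for $i\ge2$, and $\sigma_3=\dots=\sigma_n$.

For large $n$, the continuous function $1+\sigma_1-t-\sigma_3$ of $t$ is
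positive at $t=\frac32$ and negative at $t=2$. Fix $t$ at a zero of this
function. Then
\[
\ell_i(\bu_1)=\lambda_1=1-\frac1{1+\sigma_1}>\lambda_0\quad(i\ne2),\qquad
\ell_2(\bu_1)-\lambda_1\ge\frac16\ge20\sigma_2 .
\]
So $\|\br_1\|\asymp1/n$, and Lemma~\ref{mechA} applies to the start $\bu_1$ with
$K\ge n/4$.

By Remark~\ref{inv}, the data $(A,\Gamma)$ and $(A/\Gamma,1)$ give the same
iterates, and $A/\Gamma\to0$ as $\Gamma\to\infty$. For large $\Gamma$ the first
full step still increases $\lambda$ strictly, so it is accepted. By
Lemma~\ref{open}, the resulting pair $(A/\Gamma,\bu_1)$ is
$(n/10^4)$-slow.
\end{proof}

Here $\|\cA(\bu)\|_1=\|\cA(\bu)\|_\infty\le2\Gamma$ for large $\Gamma$, so the
relative residual used for stopping in \cite{L20} stays above $c/(2n)$ during
these steps. Since $\kappa\le9n+1$, the safeguarded procedure needs
$O(n\log(n/\varepsilon))$ steps on the same problem.

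One might try to escape the lower bounds by always taking $\theta_k=1$. The
second example shows that global convergence is then lost.

\begin{theorem}\label{cycle}
There are an admissible $3\times3$ matrix $A$, a vector $\ba\ge\be$, a constant
$\Gamma>0$ and a unit vector $\bu_0>0$ for which NNI with $\theta_k\equiv1$ is
periodic with least period four.
\end{theorem}

\begin{proof}
Let $h>0$ be small. Put $(V_1,V_2,V_3)=(0,1,2)$,
$(b_1,b_2,b_3)=(h^{-1},h^{-4},1)$, $a_i=\sqrt{\Gamma/b_i}$ and
$A=\mathrm{diag}(V_i-f_i(0))$. As $\Gamma\to\infty$, the full step converges,
locally uniformly in $\bu>0$, to the map (\ref{diag}) with
\[
\ell_i=V_i+b_is_i,\qquad d_i=2b_is_i .
\]
We apply this limit map four times, starting from $s_2=\xi h^3$ and
$s_3=\zeta h^4$. The table below lists the leading terms. Each entry holds up to
a factor $1+o(1)$ as $h\to0$, uniformly for $(\xi,\zeta)$ in compact subsets of
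$(0,\infty)^2$. In each row, $\brho$, $\delta$ and $\bz$ follow from $\bs$ by
(\ref{diag}), and normalizing $\bs\bz^2$ gives the next row.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c}
k&\bs&\brho&\delta&\bz\\ \hline
0&(1,\ \xi h^3,\ \zeta h^4)&(\frac1h,\frac\xi h,0)&\frac23&
(\frac23,\frac23,\frac1{3\zeta h^4})\\
1&(4\zeta h^4,\ 4\xi\zeta h^7,\ 1)&(0,1,3)&3&(\frac3{8\zeta h^3},3,1)\\
2&(1,\ 2^6\xi\zeta^2h^9,\ \frac{16}9\zeta h^2)&(\frac1h,0,1)&\frac1h&
(1,\frac1{2^7\xi\zeta^2h^6},\frac1h)\\
3&(2^8\xi\zeta^2h^3,\ 1,\ \frac{2^{12}}9\xi\zeta^3h^3)&(0,\frac1{h^4},2)&
\frac2{3h}&(\frac1{3\cdot2^8\xi\zeta^2h^3},\frac23,\frac1{3h})\\
4&(1,\ 2^{10}\xi\zeta^2h^3,\ \frac{2^{20}}9\xi^2\zeta^5h^4)&&&
\end{array}
\]
In the coordinates $\bx=[\log(\xi/3),\log(32\zeta)]^T$, the four-step map
therefore converges uniformly on the closed unit disc to
\[
\bx\mapsto G\bx,\qquad G=\begin{bmatrix}1&2\\2&5\end{bmatrix}.
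\]
The matrix $I-G$ is invertible. Every continuous map $F$ that is close enough to
$G$ on the disc has a fixed point there, by Brouwer's theorem applied to
$\bx\mapsto(I-G)^{-1}(F(\bx)-G\bx)$.

Choose first $h$ small, then $\Gamma$ large, and then small negative symmetric
off-diagonal entries for $A$. Add a multiple of $I$ to make $A$ admissible. By
Remark~\ref{inv}, the true four-step map is such an $F$. Its fixed point gives
$\bu_4=\bu_0$, and the table shows that $\bu_0,\dots,\bu_3$ are distinct.
\end{proof}

\section{Conclusion}
For symmetric irreducible nonsingular $M$-matrices of order $n\ge3$, we have
determined up to a logarithm how many steps NNI needs in the worst case when its
eigenvalue estimates are required to increase. The answer is
$\kappa=(1+\|\ba\|^2)/\min(\ba)^2$, for every $\ba$ and $\Gamma$. A halving
procedure with two simple safeguards attains this count up to the logarithm, and
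no monotone choice of step sizes in $(0,1]$ improves on its order. Without
damping, the iteration can cycle.

Our slow examples are tuned, and they do not contradict the fast convergence
seen in practice. They show that it cannot be guaranteed by a better monotone
line search. Several questions remain open. The upper bound uses the symmetry of
$A$ and both safeguards, so it covers neither nonsymmetric $M$-matrices nor the
original halving procedure. We also do not know how much of the logarithmic
factor is necessary, or what nonmonotone step size rules can achieve.

\begin{thebibliography}{99}

\bibitem{AHP21} R. Altmann, P. Henning, and D. Peterseim, \emph{The $J$-method
for the Gross--Pitaevskii eigenvalue problem}, Numer. Math., 148 (2021),
pp.~575--610.

\bibitem{BP94} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the
Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem{CKMS02} Y. S. Choi, I. Koltracht, P. J. McKenna, and N. Savytska,
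\emph{Global monotone convergence of Newton iteration for a nonlinear
eigen-problem}, Linear Algebra Appl., 357 (2002), pp.~217--228.

\bibitem{DL22} C.-E. Du and C.-S. Liu, \emph{Newton--Noda iteration for
computing the ground states of nonlinear Schr\"odinger equations}, SIAM J. Sci.
Comput., 44 (2022).

\bibitem{HP20} P. Henning and D. Peterseim, \emph{Sobolev gradient flow for the
Gross--Pitaevskii eigenvalue problem: global convergence and computational
efficiency}, SIAM J. Numer. Anal., 58 (2020), pp.~1744--1772.

\bibitem{HY21} P. Huang and Q. Yang, \emph{Newton-based methods for finding the
positive ground state of Gross--Pitaevskii equations}, arXiv:2104.06606.

\bibitem{HY23} P. Huang and Q. Yang, \emph{Newton-based alternating methods for
the ground state of a class of multi-component Bose--Einstein condensates},
arXiv:2306.05646.

\bibitem{LZZ26} J. Li, S. Zheng, and X. Zhang, \emph{Global convergence of an
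efficient splitting method for the defocusing Gross--Pitaevskii ground state
problem}, arXiv:2609.13509.

\bibitem{L20} C.-S. Liu, \emph{A positivity preserving iterative method for
finding the ground states of saturable nonlinear Schr\"odinger equations},
J. Sci. Comput., 84 (2020); we refer to the version arXiv:1907.04644.

\bibitem{LGL17} C.-S. Liu, C.-H. Guo, and W.-W. Lin, \emph{Newton--Noda
iteration for finding the Perron pair of a weakly irreducible nonnegative
tensor}, Numer. Math., 137 (2017), pp.~63--90.

\bibitem{M78} N. Maratos, \emph{Exact Penalty Function Algorithms for Finite
Dimensional and Control Optimization Problems}, Ph.D. thesis, University of
London, 1978.

\bibitem{N71} T. Noda, \emph{Note on the computation of the maximal eigenvalue
of a non-negative irreducible matrix}, Numer. Math., 17 (1971), pp.~382--386.

\end{thebibliography}

\end{document}
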